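# Two to One: The Weight Ratio That Removes the Spurious Local Minima of IRMX

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2023a) repair IRMv1 by adding the V-REx penalty. They argue that the resulting objective, IRMX, is harder to optimize, and they replace linear weighting by a preference-based solver. We show that, for the square loss, the second penalty can instead remove the spurious local minima, and that exactly one weight ratio always does so: V-REx must weigh twice as much as the environment-averaged IRMv1 penalty. At this ratio the two penalties combine into the energy of a damped oscillator.

In the standard linear model with invariant and spurious features, we determine the full phase diagram. Let $\kappa>0$ be the weight ratio and $c$ the $R^2$ of the invariant predictor. As the penalty grows, all second-order stationary points approach the invariant predictor, uniformly over instances with a given environment diversity, if and only if
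$$(\sqrt\kappa-\sqrt2)^2\le c(\kappa+4)\le(\sqrt\kappa+\sqrt2)^2 .$$
Inside this region the squared error has the optimal order $1/\lambda$ in the penalty weight. Gradient descent on whitened features reaches that order at a linear rate from almost every initialization. In contrast, every preference vector has an instance on which monotone preference-based descent, started from the ERM solution, keeps more than half of the spurious coefficient.

## 1 Introduction

An invariance penalty is useful only if an optimizer can find the predictor that it singles out. Penalties strong enough to remove spurious features make the objective non-convex, and training then depends heavily on the initialization and the penalty schedule (Zhang et al., 2022). The theory of IRMv1 (Arjovsky et al., 2019) and V-REx (Krueger et al., 2021) mostly describes their zeros or global minimizers, and so says little about this difficulty.

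Chen et al. (2023a) treat the difficulty as a multi-objective problem. They prove that IRMv1 and V-REx together have the correct zero set among odd predictors in the two-bit environments of Kamath et al. (2021), and they call the combination IRMX. In their account, the added penalty buys robustness at the price of a more complicated Pareto front and one more weight to tune. Their method, PAIR, therefore pretrains with ERM and then follows a preference vector. This leaves a basic question about the new objective open:

> *What does the second penalty do to the local minima of the first, and is there a right way to weight the two?*

There is a right ratio, and it does not depend on the data. We prove the following for the square loss.

1. **One ratio is special.** At ratio $2$, the combined penalty has no spurious local minima for any featurizer with one spare feature (Theorem 3.3). The underlying monotonicity holds for no other ratio and essentially no other margin loss (Proposition 3.1).
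2. **The landscape has an exact phase diagram.** We find all pairs $(\kappa,c)$ for which every local minimum of the full objective is close to the invariant predictor (Theorem 4.1). Only $\kappa=2$ works for all $c$.
3. **Gradient descent converges globally.** It needs neither pretraining nor a penalty schedule (Theorem 4.2).
4. **No preference vector has this guarantee.** For each preference, the ERM solution can lie in a trap that the fixed ratio $2$ removes (Theorem 4.3).

## 2 Background and related work

**Problem setup.** There are $m$ training environments, each with $\mathbb E_e[Y^2]=1$, as is automatic for labels $\pm1$. Predictors lie in a finite-dimensional linear space $\mathcal F$ of square-integrable functions, such as the linear heads on a fixed featurizer. We use the pooled inner product $\langle f,g\rangle=\frac1m\sum_e\mathbb E_e[fg]$ and its norm $\|f\|$.

For $z\in\mathbb R^m$, let $\bar z$ be its mean and $\tilde z=z-\bar z$. Write $z\cdot z'=\frac1m\sum_ez_ez'_e$ and $|z|^2=z\cdot z$. With $u_e(f)=\mathbb E_e[f^2]$ and $v_e(f)=\mathbb E_e[fY]$, the population risk and the IRMv1 derivative are
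$$\mathcal L_e=\tfrac12\mathbb E_e(f-Y)^2=\tfrac12(1-2v_e+u_e),\qquad D_e=\partial_w\mathcal L_e(wf)\big|_{w=1}=u_e-v_e .$$
The three objectives of IRMX are
$$\mathcal L_{\rm ERM}=\bar{\mathcal L},\qquad \mathcal L_{\rm IRM}=|D|^2=\bar D^2+|\tilde D|^2,\qquad \mathcal L_{\rm VREx}=|\tilde{\mathcal L}|^2 .$$
For a weight $\lambda>0$ and a ratio $\kappa>0$, we study
$$F_{\lambda,\kappa}=\mathcal L_{\rm ERM}+\lambda P_\kappa,\qquad P_\kappa=\mathcal L_{\rm IRM}+\kappa\,\mathcal L_{\rm VREx}.$$
A *second-order stationary point* (SOSP) has zero gradient and a positive semidefinite Hessian. Every local minimum is an SOSP. We write $f_{\rm ERM}$ for the minimizer of $\mathcal L_{\rm ERM}$.

**Identification of invariant predictors.** Arjovsky et al. (2019), Rosenfeld et al. (2021) and Kamath et al. (2021) study which predictors satisfy the IRM constraints. Chen et al. (2023a) observe in their two-bit proof that IRMv1 and V-REx jointly force $\mathbb E_e[fY]$ to be equal across environments. Huh and Baidya (2022) impose this linear constraint directly and obtain a convex problem. H. Wang et al. (2022) recover the invariant subspace spectrally. The linear model is therefore known to be tractable by special-purpose methods. Our subject is the non-convex IRMX objective itself.

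**Optimization of invariance objectives.** The closest global result is due to Z. Wang et al. (2024). They show that stationary points of a minimax objective, NegDRO, recover the causal model under additive interventions, given an identification condition on the interventions. Their objective and data model differ from ours, where the spurious noise covariances are unrestricted. P. Wang et al. (2026) expand individual penalties, including IRMv1 and V-REx, around small feature loadings to predict regularization paths. Chen et al. (2023b) analyze IRMv1 training from particular initializations. We know of no earlier global landscape theorem for IRMX and no earlier identification of a critical ratio.

We borrow two general proof devices. One is to test the gradient against the direction to the target (e.g., Ge et al., 2017). The other is to obtain negative curvature from an unused coordinate (Burer and Monteiro, 2005; Haeffele and Vidal, 2017).

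**Preference-based optimization.** After ERM pretraining, PAIR runs the EPO solver (Mahapatra and Rajan, 2020) with a preference $p=(p_0,p_1,p_2)\in(0,\infty)^3$. Its update direction is constrained not to increase, to first order,
$$T_p=\max\{p_0\mathcal L_{\rm ERM},\ p_1\mathcal L_{\rm IRM},\ p_2\mathcal L_{\rm VREx}\}.$$
MGDA (Désidéri, 2012) has the same property. Our negative result covers every continuous path along which $T_p$ does not increase.

## 3 The Energy Behind IRMX and its Critical Ratio

We begin with the mechanism, which needs no model of the data.

### 3.1 Two Penalties as One Energy

Split the penalty as $P_\kappa=\bar D^2+H_\kappa$, where $H_\kappa=|\tilde D|^2+\kappa|\tilde{\mathcal L}|^2$. Rescale a predictor and follow its centered risks
$$x(t)=\tilde{\mathcal L}(e^tf)=\tfrac12e^{2t}\tilde u-e^t\tilde v .$$
Then $\dot x=\tilde D(e^tf)$ and $\ddot x=3\dot x-2x$. In reverse time, this is a damped oscillator with spring constant $2$. The centered IRMv1 penalty is its squared velocity, and V-REx is its squared displacement. Hence
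$$\frac{d}{dt}H_\kappa(e^tf)=6|\dot x|^2+2(\kappa-2)\,x\cdot\dot x .\tag{1}$$
At $\kappa=2$ the cross term vanishes, so shrinking a predictor never increases $H_2$. This property determines both the ratio and the loss.

**Proposition 3.1.** *Let $\ell\in C^2(\mathbb R)$ satisfy $\ell'(0)\ne0$ and $\ell''(0)\neq0$, and define $H_\kappa$ from the risks $\mathcal L_e=\mathbb E_e\ell(Yf)$ with $Y=\pm1$. The map $s\mapsto H_\kappa(sf)$ is nondecreasing on $s>0$, for all $f$ and all pairs of finitely supported environments, if and only if $\kappa=2$ and $\ell$ is a quadratic polynomial.*

### 3.2 Consequences for Arbitrary Featurizers

The remaining term $\bar D^2$ is handled by one unused direction.

**Definition 3.2 (Spare feature).** A function $n\in\mathcal F$ with $\|n\|=1$ is *spare* if $\mathbb E_e[nY]=0$ for all $e$ and, for each $f\in\mathcal F$, the moment $\mathbb E_e[nf]$ does not depend on $e$.

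Any featurizer acquires a spare feature when one coordinate of independent standard noise is appended to its output.

**Theorem 3.3.** *Suppose that $\mathcal F$ contains a spare feature.*

*(i) Every local minimum of $P_2$ satisfies $\mathcal L_{\rm IRM}=\mathcal L_{\rm VREx}=0$.*

*(ii) Every SOSP of $F_{\lambda,2}$ satisfies $\mathcal L_{\rm IRM}\le 3/(16\lambda)$.*

The proofs for this section are in Appendix A. A local minimum or SOSP of a smoothly parametrized network is also one for its linear head, so Theorem 3.3 applies at any depth. Part (i) is false for every other $\kappa>0$, by Theorem 4.3(a).

## 4 The Landscape of IRMX

A small penalty does not imply a good predictor, since $f=0$ has no penalty at all. To locate the local minima of the full objective, we now fix a data model.

### 4.1 The Phase Diagram

**Setting B.** The space $\mathcal F$ consists of the linear functions of $(X_1,X_2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, where $d_1\ge2$ and
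$$X_1=\mu Y+\xi_1,\qquad X_2=\mu_eY+\xi_2 .$$
In every environment, $\mathbb E_e[Y\xi_1]$, $\mathbb E_e[Y\xi_2]$ and $\mathbb E_e[\xi_1\xi_2^\top]$ vanish. The vector $\mu\neq0$ and the matrix $\mathbb E_e[\xi_1\xi_1^\top]\succ0$ do not depend on $e$. The matrices $\mathbb E_e[\xi_2\xi_2^\top]\succ0$ are arbitrary.

Only second moments are restricted, so $X_1$ may be a cause or an effect of $Y$. The learner may see any invertible linear mixture of the features, since mixing leaves $\mathcal F$ unchanged. The setting contains the linear Gaussian model of Rosenfeld et al. (2021) with $d_1\ge2$. It also contains the two-bit environments with an informative invariant bit, with an intercept as the second coordinate of $X_1$.

The *invariant predictor* $f^*$ is the least-squares predictor from $X_1$. Its *strength* is $c=\mathbb E[f^*Y]=\|f^*\|^2\in(0,1)$. The *extrapolation constant* is the least $K$ such that
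$$|w^\top\bar\mu|\le K\,\operatorname{Var}_e(w^\top\mu_e)^{1/2}\quad\text{for all }w,\qquad\text{where }\bar\mu=\tfrac1m\textstyle\sum_e\mu_e .$$
It is finite exactly when $0$ lies in the affine hull of the $\mu_e$, which holds for $d_2+1$ generic environments. Some such condition is needed. If $K=\infty$, then $w^\top\mu_e=1$ for some $w$ and all $e$, and under equal noise covariances $w^\top X_2$ looks like an invariant feature. The two-bit model of ColoredMNIST has $c=1/4$ and $K=7$.

Fix $c\in(0,1)$, $K\in(0,\infty)$ and $\kappa>0$. Let $\mathrm{Err}(\lambda)$ be the supremum of $\|f-f^*\|^2$ over all instances with strength $c$ and extrapolation constant at most $K$, and over all SOSPs $f$ of $F_{\lambda,\kappa}$. Put
$$\rho=\frac{|\kappa+2-c(\kappa+4)|}{\sqrt{8\kappa}},\qquad b=\frac{\kappa}{\kappa+4},\qquad \varepsilon=\frac{(1-c)^2K^2}{b\lambda}.$$
The condition $\rho\le1$ is the double inequality in the abstract.

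**Theorem 4.1.**

*(i) If $\rho<1$, then*
$$\frac{(1-c)^2K^2}{32(1+\kappa)\lambda}\ \le\ \mathrm{Err}(\lambda)\ \le\ \frac{\varepsilon}{4(1-\rho)} .$$
*The upper bound holds for every $\lambda>0$. The lower bound holds for all large $\lambda$, even if only global minimizers are counted.*

*(ii) If $\rho=1$, then $\mathrm{Err}(\lambda)=O(\lambda^{-1/4})$.*

*(iii) If $\rho>1$, then $\liminf_{\lambda\to\infty}\mathrm{Err}(\lambda)>0$, even if only local minima are counted.*

*In particular, $\mathrm{Err}(\lambda)\to0$ for every $c\in(0,1)$ if and only if $\kappa=2$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. At $\kappa=2$ we have $b=1/3$ and $1-\rho=1-|1-3c/2|\ge c/2$. Every SOSP therefore satisfies
$$\|f-f^*\|^2\le\frac{3K^2}{2c\lambda}.$$
This bound involves neither the dimensions nor the spurious noise covariances.

The failures in (iii) are purely failures of optimization. Global minimizers satisfy $\|f-f^*\|^2\le\varepsilon/2$ for every $\kappa>0$, by (4) below. Both penalties are needed to avoid these failures: the conclusion of (iii) holds for V-REx alone at every $c$, and for IRMv1 alone at every $c\ne1/2$ (Appendix C.2).

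### 4.2 Global Convergence

Gradients are taken with respect to $\langle\cdot,\cdot\rangle$, which is ordinary gradient descent after whitening the pooled features. Let $n=w^\top X_1$ have unit norm, with $w\perp\mu$. The algorithm does not need to know $n$.

**Theorem 4.2.** *In Setting B, suppose that $\gamma:=1-\rho>0$, and write $F=F_{\lambda,\kappa}$. Let $\langle f_0,n\rangle\neq0$, and let $M$ bound the Hessian norm of $F$ on the convex hull of $\{F\le F(f_0)\}$. For $0<\eta\le\gamma/(4M)$, the iterates $f_{t+1}=f_t-\eta\nabla F(f_t)$ satisfy, for all $t$,*
$$\|f_t-f^*\|\le\max\left\{e^{-\eta t/3}\,\frac{\|f_0-f^*\|^2}{|\langle f_0,n\rangle|},\ \ \frac{\sqrt{3\varepsilon}}{\gamma}\right\}.$$

For $\lambda\geq1$, points of the sublevel set satisfy $\bar D^2\le\mathcal L_{\rm ERM}(f_0)+P_\kappa(f_0)$. The set is thus bounded independently of $\lambda$, and we may take $M=O(\lambda)$. For a fixed instance and starting point, $O(\lambda\log\lambda)$ steps give squared error $O(1/\lambda)$.

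### 4.3 Traps after ERM Pretraining

Consider instances with one spurious feature, and let $s(f)$ be its coefficient in $f$. We say that an objective $J$ *traps the ERM solution* if $s(f_{\rm ERM})>0$ and every continuous path from $f_{\rm ERM}$ within $\{J\le J(f_{\rm ERM})\}$ satisfies $s(f)>\frac12s(f_{\rm ERM})$ throughout.

**Theorem 4.3.** *In each case below, there is an instance of Setting B with strength $c$, two environments, one spurious feature, Gaussian noise and $K<\infty$ that has the stated property.*

*(a) If $c(\kappa+4)<(\sqrt\kappa-\sqrt2)^2$, then $F_{\lambda,\kappa}$ traps the ERM solution for every $\lambda>0$, and $P_\kappa$ has a local minimum of positive value.*

*(b) If $c<\tau:=\sqrt{p_2}/(2\sqrt{p_1}+\sqrt{p_2})$, then $T_p$ traps the ERM solution for every $p_0>0$.*

The proof is in Appendix C.3. Since $\tau>0$, every preference is trapped on some instance. On the same instance, Theorem 4.2 applies with $\kappa=2$ from almost every perturbation of $f_{\rm ERM}$.

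**Practical considerations.** Chen et al. (2023a) define the IRMv1 penalty as a sum over environments. In that normalization, the critical ratio is $2m$. With two environments, equal weights correspond to $\kappa=1/2$, which has traps for $c<1/9$. The default preference $(1,10^{10},10^{12})$ corresponds to $\tau=10/(10+2\sqrt2)\approx0.78$. For the square loss, our results suggest fixing the critical ratio and tuning only $\lambda$.

## 5 Conclusion

At the weight ratio two to one, IRMv1 and V-REx remove each other's spurious local minima. In the linear model, this is the only ratio that works at every invariant signal strength, and no preference vector can replace it.

Our results concern population risks and the square loss. Recovery of $f^*$ is proved in Setting B, while for general networks we control only the penalties. Theorem 4.3 concerns monotone continuous paths, so it does not exclude escapes through large steps, momentum or noise. We report no experiments.

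# Appendix

## A Proofs for Section 3

### A.1 Proof for Proposition 3.1

If $\ell$ is quadratic, then $x(t)$ is a linear combination of $e^t$ and $e^{2t}$. So (1) holds and gives sufficiency.

For necessity, let $\pi$ be half the difference between the two laws of $z=Yf$. Up to a positive factor, $\pi$ can be any finitely supported signed measure of total mass zero. The derivative of $H_\kappa(sf)$ at $s=1$ is
$$2\int z\ell'\,d\pi\ \cdot\int\big(z\ell'+z^2\ell''+\kappa\ell\big)\,d\pi .$$
This product of two linear functionals of $\pi$ is nonnegative, and the first functional is nonzero. The second must vanish on the kernel of the first, since otherwise adding a multiple of a kernel element would make the product negative. So the second is a multiple of the first. Taking $\pi$ to be the difference of the point masses at $z$ and $0$ gives a constant $\alpha$ with
$$z^2\ell''(z)+\alpha z\ell'(z)+\kappa\big(\ell(z)-\ell(0)\big)=0\quad\text{for all }z.$$
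The terms of order $z$ and $z^2$ at the origin give $\alpha+\kappa=0$ and $1+\alpha+\kappa/2=0$. Thus $\kappa=2$ and $\alpha=-2$.

The equation now says that $\big((\ell(z)-\ell(0))/z\big)''=0$ for $z\ne0$. Hence $\ell$ is quadratic on each half-line. The two polynomials agree because $\ell\in C^2$. ∎

### A.2 Proof for Theorem 3.3

Let $n$ be spare, and write $f=f^\perp+\zeta n$ with $\zeta=\langle f,n\rangle$. By Definition 3.2, $u_e(f)=u_e(f^\perp)+\zeta^2$ and $v_e(f)=v_e(f^\perp)$. So $H_\kappa$ does not depend on $\zeta$, while $\bar D$ and $2\mathcal L_{\rm ERM}$ depend on it through an added $\zeta^2$. With
$$\theta:=1+4\lambda\bar D,$$
we obtain
$$\partial_\zeta F_{\lambda,\kappa}=\theta\zeta,\qquad \partial_\zeta^2F_{\lambda,\kappa}=\theta+8\lambda\zeta^2 .\tag{2}$$
At a stationary point, either $\theta=0$ or $\zeta=0$. Consequently, **every SOSP has $\theta\ge0$**.

*(i)* Let $f$ be a local minimum of $P_2$. If $\bar D(f)<0$, increasing $|\zeta|$ would lower $P_2$. So $\bar D(f)\ge0$. For $0\le s\le1$,
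$$\bar D(sf)=s\bar D(f)-s(1-s)\|f\|^2 .$$
Increase the squared spare coordinate of $sf$ by $s(1-s)\|f\|^2$, keeping its sign, and call the result $f_s$. Then $f_s\to f$ as $s\to1$, and
$$P_2(f_s)=s^2\bar D(f)^2+H_2(sf).$$
By (1), this polynomial is nondecreasing on $[0,1]$, and it vanishes at $0$. If $P_2(f)>0$, it is nonconstant and hence strictly increasing. This contradicts local minimality.

*(ii)* By (1), stationarity in the direction $f$ reads
$$0=\bar D\left(\tfrac{1+\theta}2+2\lambda\|f\|^2\right)+6\lambda|\tilde D|^2 .$$
Since $\theta\ge0$, this forces $\bar D\le0$. Therefore $\theta\le1$ and $|\bar D|\le1/(4\lambda)$. The inequality $\bar D\ge\|f\|^2-\|f\|$ gives $\|f\|\le1$ and $|\bar D|\le1/4$. Hence
$$\bar D^2\le\frac1{16\lambda},\qquad 6\lambda|\tilde D|^2\le|\bar D|(1+2\lambda)\le\frac34 .$$
It follows that $\mathcal L_{\rm IRM}\le\frac1{16\lambda}+\frac1{8\lambda}=\frac3{16\lambda}$. ∎

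## B Proofs for the Positive Results

Throughout, $F=F_{\lambda,\kappa}$, $h=f-f^*$ and $R=\langle Y-f^*,h\rangle$. We also put
$$Q=\lambda P_\kappa(f),\qquad k=1+b-2c,\qquad \omega=\tilde u-(1+b)\tilde v .$$
Substituting $b=\kappa/(\kappa+4)$ shows that $|k|=\rho\sqrt{8b(1-b)}$.

### B.1 The Gradient in the Direction of the Error

**Lemma B.1.** *In Setting B, $P_\kappa(f^*)=0$ and $\tilde u(f^*)=\tilde v(f^*)=0$. The function $n$ of Section 4.2 is spare and orthogonal to $f^*$. For every $f\in\mathcal F$, the centered version of $(\mathbb E_e[ff^*])_e$ equals $c\,\tilde v(f)$, and $|R|\le(1-c)K|\tilde v(f)|$.*

*Proof.* Write $f=f_1+w^\top X_2$, with $f_1$ linear in $X_1$. The normal equations give $\mathbb E_e[f_1f^*]=\mathbb E_e[f_1Y]=:a$, which does not depend on $e$. In particular $u_e(f^*)=v_e(f^*)=c$, which proves the first claim.

The function $f^*-cY$ is linear in $\xi_1$, so it is orthogonal to $X_2$ in each environment. Thus
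$$v_e(f)=a+w^\top\mu_e,\qquad \mathbb E_e[ff^*]=a+c\,w^\top\mu_e,\qquad R=(1-c)\,w^\top\bar\mu .$$
These identities and the definition of $K$ give the last two claims.

Finally, $n$ is linear in $\xi_1$. It is orthogonal to $Y$ and $X_2$ in each environment, and its moments with $X_1$ do not depend on $e$. So $n$ is spare, and $\langle n,f^*\rangle=\langle n,Y\rangle=0$. ∎

Completing the square in $H_\kappa=|\tilde u-\tilde v|^2+\frac\kappa4|\tilde u-2\tilde v|^2$ gives
$$H_\kappa=\frac{|\omega|^2}{1-b}+b|\tilde v|^2 .\tag{3}$$
Together with Lemma B.1, this yields $|R|\le\sqrt{\varepsilon Q}$. Therefore
$$\Delta:=F(f)-F(f^*)=\tfrac12\|h\|^2-R+Q\ \ge\ \tfrac12\|h\|^2-\tfrac\varepsilon4 .\tag{4}$$

**Lemma B.2.** *For every $f\in\mathcal F$,*
$$\langle\nabla F(f),h\rangle=\frac{1+\theta}2\|h\|^2-R+2\lambda\bar D^2+\frac{2\lambda}{1-b}\Big(2|\omega|^2+k\,\omega\cdot\tilde v+b(1-b)|\tilde v|^2\Big).\tag{5}$$
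*If $\gamma=1-\rho>0$, then*
$$\langle\nabla F(f),h\rangle\ge\frac{1+\theta}2\|h\|^2-R+2\gamma Q.\tag{6}$$

*Proof.* We differentiate along $f^*+th$ at $t=1$. The derivative of $\mathcal L_{\rm ERM}$ is $\|h\|^2-R$. The function $\bar D(f^*+th)$ is a quadratic in $t$ with no constant term and leading coefficient $\|h\|^2$, so its derivative is $\bar D+\|h\|^2$.

By Lemma B.1, with $\tilde v=\tilde v(f)=\tilde v(h)$,
$$\tilde v(f^*+th)=t\tilde v,\qquad \tilde u(f^*+th)=t^2\tilde u(h)+2ct\,\tilde v .$$
Hence $\omega(f^*+th)=t^2\tilde u(h)-kt\,\tilde v$, whose derivative at $t=1$ is $2\omega+k\tilde v$. Inserting these derivatives into $F=\mathcal L_{\rm ERM}+\lambda(\bar D^2+H_\kappa)$ and using (3) gives (5).

Since $|k|=\rho\sqrt{8b(1-b)}$, the Cauchy–Schwarz and AM–GM inequalities give
$$|k\,\omega\cdot\tilde v|\le\rho\big(2|\omega|^2+b(1-b)|\tilde v|^2\big).$$
So the last term of (5) is at least $2\gamma\lambda H_\kappa$. As $\gamma\le1$, (6) follows. ∎

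### B.2 Proof for the Upper Bounds in Theorem 4.1

Let $f$ be an SOSP, so that $\theta\ge0$.

*Case $\rho<1$.* By (6),
$$\tfrac12\|h\|^2\le\sqrt{\varepsilon Q}-2\gamma Q\le\frac{\varepsilon}{8\gamma},$$
which is the claimed bound.

*Case $\rho=1$.* Take $\lambda\ge1$. Now $k^2=8b(1-b)>0$, and the bracket in (5) equals $2|z|^2$ with $z=\omega+k\tilde v/4$. Since $\|Y-f^*\|\le1$, identity (5) gives
$$\tfrac12\|h\|^2+2\lambda\bar D^2+\frac{4\lambda}{1-b}|z|^2\le R\le\|h\| .$$
Thus $\|h\|\le2$, $|\bar D|\le\lambda^{-1/2}$ and $|z|\le\lambda^{-1/2}$.

Next we use stationarity in the direction $f^*$. In that direction, the derivatives of $\mathcal L_{\rm ERM}$ and $\bar D$ are bounded by absolute constants, because $\|f\|\le3$. By Lemma B.1 and (3), the derivative of $H_\kappa$ is $4c\,\omega\cdot\tilde v/(1-b)$. Hence
$$|\omega\cdot\tilde v|=O(\lambda^{-1}+|\bar D|)=O(\lambda^{-1/2}).$$
The inequality $\frac{|k|}4|\tilde v|^2\le|z||\tilde v|+|\omega\cdot\tilde v|$ now gives $|\tilde v|=O(\lambda^{-1/4})$, with constants depending only on $c$ and $\kappa$. Finally, $\|h\|^2\le2R\le2K|\tilde v|$. ∎

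### B.3 Proof for Theorem 4.2

Let $S=\{F\le F(f_0)\}$, and let $f\in S$ have nonzero gradient. As long as the segment from $f$ to $f-r\nabla F(f)$ lies in $S$ and $r\le1/M$, Taylor's theorem gives
$$F(f-r\nabla F(f))\le F(f)-\tfrac r2\|\nabla F(f)\|^2 .$$
By continuity, the segment cannot leave $S$ before $r=1/M$. So the iterates stay in $S$, and $\Delta$ never increases along them. Taking $r=1/M$ and using (4) gives, on all of $S$,
$$\|\nabla F\|^2\le2M(\Delta+\varepsilon/4).\tag{7}$$

The reflection $\zeta\mapsto-\zeta$ preserves both $S$ and $\theta$. Comparing $\partial_\zeta F=\theta\zeta$ at a point and at its reflection shows that $|\theta|\le M$ at points of $S$ with $\zeta\neq0$. By (2) and induction,
$$\zeta_{t+1}=(1-\eta\theta_t)\zeta_t\neq0,\qquad \tfrac34\le1-\eta\theta_t\le\tfrac54 .\tag{8}$$

Subtracting $\gamma\Delta/2$ from (6) and using $|R|\le\sqrt{\varepsilon Q}$ gives
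$$\langle\nabla F,h\rangle-\frac\gamma2\Delta\ \ge\ \Big(\frac14+\frac\theta2\Big)\|h\|^2-\sqrt{\varepsilon Q}+\frac{3\gamma}2Q\ \ge\ \Big(\frac14+\frac\theta2\Big)\|h\|^2-\frac{\varepsilon}{6\gamma}.$$
Expand $\|h_t-\eta\nabla F(f_t)\|^2$, and apply this bound, (7) and $\eta M\le\gamma/4$. The result is
$$\|h_{t+1}\|^2\le\Big(1-\eta\theta_t-\frac\eta2\Big)\|h_t\|^2-\eta\Big(\frac\gamma2\Delta_t-\frac{\varepsilon}{3\gamma}-\frac{\gamma\varepsilon}8\Big).$$
The last bracket is nonnegative whenever $\Delta_t\ge\varepsilon/\gamma^2$.

The error can grow when $\theta_t$ is negative, but by (8) the spare coordinate then grows as well. We therefore track $V_t=\|h_t\|^2/|\zeta_t|$. While $\Delta_t>\varepsilon/\gamma^2$,
$$V_{t+1}\le\Big(1-\frac{\eta/2}{1-\eta\theta_t}\Big)V_t\le e^{-\eta/3}V_t .$$
Since $n\perp f^*$, we have $|\zeta_t|\le\|h_t\|$ and so $\|h_t\|\le V_t$. This gives the first term of the maximum.

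Once $\Delta_t\le\varepsilon/\gamma^2$, this inequality persists. Then (4) gives $\|h_t\|^2\le2\varepsilon/\gamma^2+\varepsilon/2\le3\varepsilon/\gamma^2$. ∎

## C Proofs for the Negative Results

### C.1 A Family of Two-Environment Instances

Let $Y$ be a uniform sign, and let $N_1,N_2,N_3$ be standard Gaussians, all four independent. In the environments $e=\pm$, set
$$X_1=\big(\sqrt c\,Y+\sqrt{1-c}\,N_1,\ N_2\big),\qquad X_2=\mu_\pm Y+\sqrt{1\pm q-\mu_\pm^2}\;N_3,\qquad \mu_\pm=\mu_0\pm\delta .$$
For $0\le\mu_0<1$ and small $q\ge0$ and $\delta>0$, this is an instance of Setting B with strength $c$ and extrapolation constant $\mu_0/\delta$.

Write $f=f_1+sX_2$ and $a=\mathbb E[f_1Y]=\langle f_1,f^*\rangle$. Then $\|f_1\|^2\ge a^2/c$, and
$$\bar D=\|f_1\|^2-a+s^2+(2a-1)\mu_0s,\qquad \tilde v=\pm\delta s,\qquad \tilde u=\pm(qs^2+2a\delta s).\tag{9}$$
As functions of the coefficients of $f$, the pooled quantities $\|f\|$, $\bar D$ and $\mathcal L_{\rm ERM}$ do not depend on $q$ or $\delta$. The normal equations show that $\bar D(f_{\rm ERM})=0$ and
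$$a_{\rm ERM}=\frac{c(1-\mu_0^2)}{1-c\mu_0^2},\qquad s_{\rm ERM}=\frac{(1-c)\mu_0}{1-c\mu_0^2}.$$

For the traps, we take $\delta=q\nu$ with $q,\nu>0$, and rescale $s=\nu\sigma$. By (9) and (3),
$$\tilde D=\pm q\nu^2\sigma(\sigma+2a-1),\qquad \tilde{\mathcal L}=\pm\tfrac12q\nu^2\sigma(\sigma+2a-2),\qquad H_\kappa=\frac{q^2\nu^4}{1-b}\,\psi(a,\sigma),\tag{10}$$
where
$$\psi(a,\sigma)=\sigma^2\big[(\sigma+2a-1-b)^2+b(1-b)\big].$$
We have $\partial_\sigma\psi(c,\sigma)=2\sigma\big[2\sigma^2-3k\sigma+k^2+b(1-b)\big]$. If $\rho>1$, the bracket has two roots and is negative between them. This gives
$$\sigma_1=\tfrac k4\big(3-\sqrt{1-\rho^{-2}}\big),\qquad \sigma_2=\tfrac k4\big(3+\sqrt{1-\rho^{-2}}\big),\qquad \psi(c,\sigma_1)>\psi(c,\sigma_2).\tag{11}$$

We will show that the hyperplane $W=\{\sigma=\sigma_1\}$ is a barrier. By the next lemma, it suffices to check this on $Z=\{\bar D=0\}$.

**Lemma C.1.** *Let $W\subset\mathcal F$ be closed, and let $\phi$ be continuous with $\phi>\phi_0$ on $W\cap Z$. There is $d>0$ such that every $f\in W$ satisfies $\phi(f)>\phi_0$ or $|\bar D(f)|\ge d$.*

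*Proof.* Otherwise, some sequence in $W$ has $\phi\le\phi_0$ and $\bar D\to0$. It is bounded, because $\bar D\ge\|f\|^2-\|f\|$. Any limit point contradicts the hypothesis. ∎

### C.2 Proof for the Lower Bounds in Theorem 4.1

*Part (i).* Take $q=0$ and $\delta=\mu_0/K$. Let $r=\|f_{\rm ERM}-f^*\|$. The normal equations and the formula for $R$ in Lemma B.1 give $r^2=(1-c)\mu_0s_{\rm ERM}$. By (9) and $0\le a_{\rm ERM}\le1$,
$$P_\kappa(f_{\rm ERM})\le(1+\kappa)\delta^2s_{\rm ERM}^2=\frac{(1+\kappa)r^4}{(1-c)^2K^2}.$$
For large $\lambda$, we can choose a small $\mu_0$ such that $r^2=(1-c)^2K^2/(8(1+\kappa)\lambda)$. A global minimizer $f$ has $F(f)\le F(f_{\rm ERM})$, so
$$\tfrac12\|f-f_{\rm ERM}\|^2\le\lambda P_\kappa(f_{\rm ERM})\le r^2/8 .$$
Hence $\|f-f^*\|\ge r/2$, as claimed.

*Part (iii).* Take $\mu_0=0$. On $Z$ we have $a=\|f\|^2\ge a^2/c$, so $a\le c$ and $\mathcal L_{\rm ERM}=(1-a)/2$. Fix $\Lambda>0$ with $\Lambda|\partial_a\psi(c,\sigma_1)|\le1/2$, and put $\phi=\mathcal L_{\rm ERM}+\Lambda\psi\ge0$. Since $\psi$ is convex in $a$,
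$$\phi\ge\tfrac12(1-c)+\Lambda\psi(c,\sigma_1)\qquad\text{on }W\cap Z .$$

For small $\nu$, let $a^\circ$ be the larger root of $a^2/c-a+\nu^2\sigma_2^2=0$. The predictor $f^\circ=(a^\circ/c)f^*+\nu\sigma_2X_2$ lies in $Z$. As $\nu\to0$, we have $a^\circ\to c$ and
$$\phi(f^\circ)\to\tfrac12(1-c)+\Lambda\psi(c,\sigma_2).$$
By (11), we can fix $\nu>0$ such that $\phi>\phi(f^\circ)$ on $W\cap Z$. Lemma C.1 gives a constant $d>0$, which depends on neither $q$ nor $\lambda$.

For large $\lambda$, define $q$ by $\lambda q^2\nu^4=(1-b)\Lambda$. Then $q$ is small enough to give a valid instance, and $F=\phi+\lambda\bar D^2$. Once $\lambda d^2>\phi(f^\circ)$, we have $F>F(f^\circ)$ on all of $W$.

The coercive function $F$ attains its minimum over the closed half-space bounded by $W$ that contains $f^\circ$. The minimizer is not on $W$, so it is a local minimum of $F$. It satisfies $\|f-f^*\|\ge|s|\ge\nu|\sigma_1|>0$, a bound independent of $\lambda$.

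For the last assertion of the theorem, note that $\rho=|1-3c/2|<1$ when $\kappa=2$. For any other $\kappa$, we have $\rho\to(\kappa+2)/\sqrt{8\kappa}>1$ as $c\to0$. ∎

**Remarks.** For IRMv1 alone and $c\neq1/2$, the proof of (iii) applies with $b=0$, $\sigma_1=k/2$ and $\sigma_2=k$.

For V-REx alone, take $\mu_0=0$ and $\lambda q^2\nu^4=4$. The objective, minus its value at $f^*$, is then $\frac12\|h\|^2+\sigma^2(\sigma+2a-2)^2$. On the hyperplane $\sigma=1-c$, it is at least
$$\min_a\Big[\frac{(a-c)^2}{2c}+(1-c)^2(2a-1-c)^2\Big]>0 .$$
At $f^*+2\nu(1-c)X_2$, it equals $2\nu^2(1-c)^2$. For small $\nu$, the same half-space argument gives a spurious local minimum.

### C.3 Proof for Theorem 4.3

In case (a), let $\Psi=\psi$ and $J=P_\kappa$. In case (b), let $J=\max\{p_1\mathcal L_{\rm IRM},p_2\mathcal L_{\rm VREx}\}$ and $\Psi=\chi^2$, where
$$\chi(a,\sigma)=|\sigma|\max\big\{(1-\tau)|\sigma+2a-1|,\ \tau|\sigma+2a-2|\big\}.$$
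By (10), in both cases
$$J\ge\max\{C_1\bar D^2,\ C_2q^2\nu^4\Psi\},\qquad\text{with equality on }Z.\tag{12}$$
Here $(C_1,C_2)=(1,\frac1{1-b})$ in case (a), and $(C_1,C_2)=(p_1,(\sqrt{p_1}+\sqrt{p_2}/2)^2)$ in case (b).

*Step 1: a barrier for $\Psi$.* We claim that there are $0<\sigma_1<\sigma_2\le2\sigma_1$ and $A>c$ with
$$\inf_{a\le A}\Psi(a,\sigma_1)>\Psi(c,\sigma_2).\tag{13}$$

In case (a), the hypothesis says that $k>0$ and $\rho>1$. Use the roots in (11), which satisfy $k/2\le\sigma_1<\sigma_2\le k$. The function $\psi(a,\sigma_1)$ decreases for $a\le(1+b-\sigma_1)/2$. This endpoint exceeds $c$, because $\sigma_1<k$. So (13) holds for $A$ slightly larger than $c$.

In case (b), take $\sigma_1=1-c$ and $\sigma_2=1-2c+\tau$. The required ordering follows from $c<\tau<1$. We have
$$\chi(c,\sigma_2)=\tau(1-\tau)(1-2c+\tau)=\tau\big[(1-c)^2-(\tau-c)^2\big].$$
For $a\le A$, we also have $\chi(a,\sigma_1)\ge\tau(1-c)(1+c-2A)$. This lower bound tends to $\tau(1-c)^2$ as $A\downarrow c$, which proves (13).

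*Step 2: placing the ERM solution behind the barrier.* Minimizing the expression for $\bar D$ in (9) over $s$ shows that every point of $Z$ satisfies
$$a^2/c-a\le\mu_0^2(1-2a)^2/4 .$$
For $a\ge A$, the left side is at least $a^2(1/c-1/A)$, and the right side is at most $\mu_0^2a^2(2+1/A)^2/4$. So $a\le A$ on $Z$ when $\mu_0$ is small. Moreover, $a_{\rm ERM}\to c$ as $\mu_0\to0$.

Fix $\mu_0>0$ so small that $a\le A$ on $Z$ and $\Psi(a_{\rm ERM},\sigma_2)$ is below the infimum in (13). Set $\nu=s_{\rm ERM}/\sigma_2$ and $W=\{\sigma=\sigma_1\}$. Then $f_{\rm ERM}$ has $\sigma=\sigma_2$, and $\Psi>\Psi(f_{\rm ERM})$ on $W\cap Z$.

*Step 3: extending the barrier to all of $W$.* Lemma C.1 gives $d>0$, independent of $q$, such that each point of $W$ has $\Psi>\Psi(f_{\rm ERM})$ or $|\bar D|\ge d$. Choose $q>0$ small enough that the instance is valid and
$$C_2q^2\nu^4\Psi(f_{\rm ERM})<C_1d^2 .$$
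By (12), $J>J(f_{\rm ERM})$ on $W$. Also $\mathcal L_{\rm ERM}>\mathcal L_{\rm ERM}(f_{\rm ERM})$ on $W$, since the ERM solution is unique.

Therefore both $\mathcal L_{\rm ERM}+\lambda J$ and $\max\{p_0\mathcal L_{\rm ERM},J\}$ are strictly larger on $W$ than at $f_{\rm ERM}$, for all $\lambda,p_0>0$. These objectives are $F_{\lambda,\kappa}$ in case (a) and $T_p$ in case (b). A path from $f_{\rm ERM}$ in the corresponding sublevel set cannot meet $W$, so along it
$$s/s_{\rm ERM}>\sigma_1/\sigma_2\ge1/2 .$$

Finally, in case (a), the coercive function $P_\kappa$ attains its minimum over $\{\sigma\ge\sigma_1\}$ at a point off $W$. This point is a local minimum of $P_\kappa$. By (3), its value is at least $b|\tilde v|^2>0$. ∎
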